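\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\med}{med}

\begin{document}

\begin{flushleft}
{\Large\bfseries Exact Uniform Rates of Kernel-Type Estimators and a Sharp Comparison Theorem for $m$-LENQD Sequences with Applications}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bfseries Abstract}

We determine how far $m$-linearly extended negative quadrant dependent ($m$-LENQD) sequences with dominating constant $M$ behave like independent ones. The marginal distribution can be estimated consistently over the whole class only when $M=1$. In that case we find the exact worst-case uniform rates: $n^{-1/3}$ for the empirical distribution function and, with the best bandwidths, $n^{-2/5}$ for the kernel distribution estimator and $n^{-2/7}$ for the kernel density estimator. These rates are polynomially slower than those stated in the literature, and the last one is minimax. For weighted partial sums the threshold is $M=2$. For every $M<2$, and without any moment condition, the tail of the maximal partial sum is dominated up to constants by that of independent copies, whereas at $M=2$ the weak law of large numbers fails. As applications, we obtain the maximal inequalities of Kolmogorov, Rosenthal and Bernstein, the classical strong laws and, for $M=1$, the invariance principle under a finite second moment.

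\section{Introduction}

A basic question of nonparametric statistics is how much accuracy is lost when the observations are dependent. Let $X_1,X_2,\dots$ have a common distribution function (d.f.) $F$ and density $f$. Given a density $k$ with d.f.\ $K$ and a bandwidth $h_n>0$, the standard estimators are
\begin{equation}\label{est}
F_n(x)=\frac1n\sum_{i=1}^n\one\{X_i\le x\},\qquad
\widehat F_n(x)=\frac1n\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big),\qquad
\hat f_n(x)=\widehat F_n'(x).
\end{equation}
We measure their errors in the supremum norm $\|\cdot\|$ on $\mathbb R$.

For negatively associated (NA) samples, Yang (2003) showed that $\|F_n-F\|$ is almost surely $O(n^{-1/2})$ up to logarithmic factors. Cui et al.\ (2012) stated the same rate for linearly negative quadrant dependent (LNQD) samples. Most recently, Ba et al.\ (2026), whose paper is our starting point, stated that $m$-LENQD samples satisfy, almost surely,
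\begin{equation}\label{claimed}
\|\widehat F_n-F\|=O\Big(\sqrt{\frac{\log n}{n}}+h_n^2\Big),\qquad
\|\hat f_n-f\|=O\Big(\sqrt{\frac{\log n}{nh_n^2}}+h_n^2\Big).
\end{equation}

Such results rest on inequalities for partial sums. Under NA these are well understood. Matu\l a (1992) proved Kolmogorov's inequality, and Shao (2000) compared convex moments of maximal sums with those of independent copies. For LNQD sequences, Newman (1984) proved the central limit theorem under a finite variance, while the functional versions known to us, such as that of Wang and Wu (2012), assume a moment of order above two. Inequalities for LENQD and $m$-LENQD sequences were proposed by Li et al.\ (2023) and El Alem (2026), who introduced these two classes. We recall their definitions.

\begin{definition}
A pair $(U,V)$ is extended negative quadrant dependent (ENQD) with dominating constant $M\ge1$ if, for all real $x,y$,
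\begin{align*}
P(U>x,V>y)&\le MP(U>x)P(V>y),\\
P(U\le x,V\le y)&\le MP(U\le x)P(V\le y).
\end{align*}
A family $\{X_i\}$ is LENQD with constant $M$ if $(\sum_{i\in A}s_iX_i,\sum_{i\in B}s_iX_i)$ is ENQD with constant $M$ whenever $A,B$ are disjoint finite sets and the $s_i$ all have the same sign.
\end{definition}

\begin{definition}
A sequence is $m$-LENQD with constant $M$ if each subfamily whose indices are at mutual distance at least $m$ is LENQD with constant $M$.
\end{definition}

For $M=1$ these notions are called NQD, LNQD (Newman 1984) and $m$-LNQD (Wu et al.\ 2013). Every NA sequence is LNQD.

The definitions constrain only linear forms of the data. The proof of \eqref{claimed} uses two further properties, quoted from earlier work: that the class is preserved by monotone transformations, and that it satisfies Bernstein's inequality for every $M$. We shall see that neither holds. In particular, one can neither pass to indicators nor truncate without leaving the class.

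In this paper, we first find the true rates of the estimators \eqref{est}. The main step is the construction of LNQD samples with a random local distortion that is large in the supremum norm but too weak to affect the dependence of linear forms. We then prove a comparison theorem with independent sums, valid exactly for $M<2$. Section 3 applies these results to minimax density estimation and to limit theorems.

\section{Assumptions and main results}

The letters $C,c$ denote positive constants that do not depend on $n$ and may change from line to line. We write $\varphi$ and $\Phi$ for the standard normal density and d.f., and $\bar\Phi=1-\Phi$. The results on estimation use the following assumptions.

\begin{enumerate}[label=(H\arabic*)]
\item The density $k$ satisfies $\int uk(u)\,du=0$ and $\int u^2k(u)\,du<\infty$. It is absolutely continuous, with $k'\in L^1\cap L^2$.
\item $h_n\to0$, and $nh_n^3\ge1$ for all large $n$.
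\item $E|X_1|<\infty$, and $f$ is twice differentiable with $f'$ and $f''$ bounded.
\end{enumerate}

\begin{remark}\label{rem1}
The Gaussian and Epanechnikov kernels satisfy (H1). An elementary example shows that estimation also requires $M=1$. Let $X_i=\sigma N_i$, where the $N_i$ are i.i.d.\ standard normal, and $\sigma$ is independent of them and equals $1/2$ with probability $\eta$ and $1$ otherwise. For a linear form $U$, the events $\{U>x\}$ and $\{U\le x\}$ are at most twice as likely given $\sigma=1/2$ as given $\sigma=1$. Hence the sequence is LENQD with $M=(1+3\eta)/(1-\eta)^2$, which tends to $1$ as $\eta\to0$. Yet an estimator of $F$ that is consistent for i.i.d.\ normal samples converges here to $\Phi(\cdot/\sigma)\ne F$.
\end{remark}

The first two theorems settle the case $M=1$. The upper bounds are elementary, and the point is that they cannot be improved. All proofs are in the Appendix.

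\begin{theorem}\label{upper}
Let $\{X_n,n\ge1\}$ be an identically distributed $m$-LNQD sequence, and assume (H1)--(H3). Then
\begin{align}
E\|F_n-F\|&=O(n^{-1/3}),\label{r1}\\
E\|\widehat F_n-F\|&=O\big((nh_n)^{-1/2}+h_n^2\big),\label{r2}\\
E\|\hat f_n-f\|&=O\big((nh_n^3)^{-1/2}+h_n^2\big).\label{r3}
\end{align}
The errors themselves obey these bounds almost surely, with an additional factor $\log^2n$.
\end{theorem}

\begin{theorem}\label{lower}
Assume (H1) and (H2).
\begin{enumerate}[label=(\roman*)]
\item For every large $n$, each of the bounds \eqref{r1}--\eqref{r3} is attained, up to a constant factor, by an exchangeable LNQD vector $(X_1,\dots,X_n)$ with standard normal marginals.
\item There is an LNQD sequence of standard normal variables such that, almost surely,
\begin{gather*}
\limsup_{n\to\infty}n^{1/3}\|F_n-F\|>0,\qquad
\limsup_{n\to\infty}(nh_n)^{1/2}\|\widehat F_n-F\|>0,\\
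\limsup_{n\to\infty}(nh_n^3)^{1/2}\|\hat f_n-f\|>0.
\end{gather*}
\end{enumerate}
\end{theorem}

\begin{remark}
These theorems compare with earlier work as follows.
\begin{enumerate}[label=(\roman*)]
\item The rate of Cui et al.\ (2012) and both rates in \eqref{claimed} fail by a power of $n$, already for $m=M=1$. The argument of Ba et al.\ (2026) does remain valid for NA samples.
\item Increasing transformations do not preserve LNQD. Otherwise the indicators $\one\{X_i>x\}$ would obey Hoeffding's inequality, and $\|F_n-F\|$ would be $O(\sqrt{\log n/n})$ almost surely.
\item The best bandwidths in \eqref{r2} and \eqref{r3} are $n^{-1/5}$ and $n^{-1/7}$, with rates $n^{-2/5}$ and $n^{-2/7}$. Thus smoothing improves the worst-case rate of the empirical d.f.\ from $n^{-1/3}$ to $n^{-2/5}$. For independent data it does not improve the rate.
\end{enumerate}
\end{remark}

Linear statistics behave much better. In the next theorem the marginal laws are arbitrary and may differ. Here and below, $X_1^*,X_2^*,\dots$ are independent, and $X_i^*$ has the law of $X_i$.

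\begin{theorem}\label{comp}
Let $\{X_n,n\ge1\}$ be $m$-LENQD with dominating constant $M<2$. There is a constant $C$, depending only on $M$, such that for all $n\ge1$, $t>0$ and real $a_i,d_i$,
\begin{equation}\label{dom}
P\Big(\max_{l\le n}\Big|\sum_{i=1}^l(a_iX_i-d_i)\Big|>Cmt\Big)
\le Cm\,P\Big(\max_{l\le n}\Big|\sum_{i=1}^l(a_iX_i^*-d_i)\Big|>t\Big).
\end{equation}
For $M=2$ there is an exchangeable LENQD sequence satisfying (H3) for which the weak law of large numbers, and hence \eqref{dom}, fails.
\end{theorem}

\begin{remark}
The closest earlier result is the theorem of Shao (2000). It has constant one, but it requires NA and compares convex moments rather than tails. Our constant is large, and we have not tried to optimize it. The Bernstein inequality quoted for arbitrary $M$ in Lemma A.2 of Ba et al.\ (2026) is false for $M\ge2$. Theorem \ref{limit} below gives a valid form for all $M<2$.
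\end{remark}

\section{Applications to density estimation and limit theorems}

\subsection{Minimax rate for the density}

One may ask whether the slow rate in \eqref{r3} is a defect of the kernel method. It is not. Let $\mathcal P_n$ be the set of laws of identically distributed $m$-LNQD vectors $(X_1,\dots,X_n)$ satisfying (H3), with $E|X_1|$, $\|f'\|$ and $\|f''\|$ at most $2$.

\begin{theorem}\label{minimax}
With the infimum taken over all estimators,
\[
cn^{-2/7}\le\inf_{\tilde f_n}\sup_{P\in\mathcal P_n}E_P\|\tilde f_n-f\|\le Cn^{-2/7},\qquad n\ge2.
\]
Under (H1), the upper bound is achieved by $\hat f_n$ with $h_n=n^{-1/7}$.
\end{theorem}

\subsection{Limit theorems for partial sums}

Put $S_n=\sum_{i\le n}X_i$ and $S_n^*=\sum_{i\le n}X_i^*$. Theorem \ref{comp} carries upper bounds from $S_n^*$ over to $S_n$.

\begin{theorem}\label{limit}
Let $\{X_n,n\ge1\}$ be $m$-LENQD with $M<2$. The constants below depend only on $m$, $M$ and, where indicated, $q$.
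\begin{enumerate}[label=(\roman*)]
\item Let $EX_i=0$ and $B_n^2=\sum_{i\le n}EX_i^2$. For $q\ge2$,
\[
E\max_{l\le n}|S_l|^q\le C_q\Big(B_n^q+\sum_{i\le n}E|X_i|^q\Big).
\]
If also $|X_i|\le b$, then for all $t>0$,
\[
P\Big(\max_{l\le n}|S_l|>t\Big)\le C\exp\Big\{-\frac{ct^2}{B_n^2+bt}\Big\}.
\]
\item If $\sum X_i^*$ converges a.s., then so does $\sum X_i$.
\item If $0<b_n\uparrow\infty$ and $\limsup|S_n^*|/b_n\le L$ a.s.\ for a constant $L\ge0$, then $\limsup|S_n|/b_n\le CL$ a.s.
\end{enumerate}
\end{theorem}

In particular, the sufficiency part of the three-series theorem, the strong laws of Kolmogorov and Marcinkiewicz--Zygmund, and the bounded law of the iterated logarithm hold under the same conditions as for independent variables. We can also give Newman's central limit theorem its functional form without any extra moment.

\begin{theorem}\label{fclt}
Let $\{X_n,n\ge1\}$ be strictly stationary and LNQD, with $EX_1=0$ and $EX_1^2<\infty$. Put $\sigma^2=EX_1^2+2\sum_{i\ge2}EX_1X_i$. Then $n^{-1/2}S_{\lfloor nt\rfloor}$, $0\le t\le1$, converges weakly in $D[0,1]$ to $\sigma$ times a standard Brownian motion.
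\end{theorem}

\section{Conclusion}

The $m$-LENQD class has three regimes. For $M=1$, partial sums obey the bounds of the independent case, and the marginal law can be estimated at the slower rates \eqref{r1}--\eqref{r3}. For $1<M<2$, the bounds for sums persist, but the marginal law can no longer be estimated. For $M\ge2$, even the law of large numbers can fail.

Two questions remain open. We have not found the exact logarithmic factors in the almost sure rates. Also, the sequence in Theorem \ref{lower}(ii) is identically distributed, as in Ba et al.\ (2026), but it is not stationary, and we do not know the exact rates for a fixed stationary sequence.

\section*{References}
\begin{description}\itemsep=-\parsep
\item[]Ba, P., Z. Feng, J. Shi, and Y. Lyu. 2026. Uniform strong convergence of kernel-type estimators for $m$-LENQD sequences with applications. arXiv:2610.36496.
\item[]Billingsley, P. 1968. \textit{Convergence of Probability Measures}. New York: Wiley.
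\item[]Borell, C. 1975. The Brunn--Minkowski inequality in Gauss space. \textit{Inventiones Mathematicae} 30:207--16.
\item[]Bradley, R. C. 1992. On the spectral density and asymptotic normality of weakly dependent random fields. \textit{Journal of Theoretical Probability} 5:355--73.
\item[]Cui, Y. J., S. C. Yang, and D. Liang. 2012. Consistency of nearest neighbor estimation of density function for linearly negative quadrant dependent samples. \textit{Journal of Guangxi Normal University (Natural Science Edition)} 30 (2):59--65.
\item[]El Alem, M. K. 2026. Some results on $m$-linearly extended negative quadrant dependent random variables. \textit{Communications in Statistics--Theory and Methods} 55 (2):434--46.
\item[]Hitczenko, P., and S. Montgomery-Smith. 2001. Measuring the magnitude of sums of independent random variables. \textit{The Annals of Probability} 29:447--66.
\item[]Hoffmann-J\o rgensen, J. 1974. Sums of independent Banach space valued random variables. \textit{Studia Mathematica} 52:159--86.
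\item[]Joag-Dev, K., and F. Proschan. 1983. Negative association of random variables with applications. \textit{The Annals of Statistics} 11:286--95.
\item[]Li, Y. M., W. C. Pang, Z. Q. Feng, and N. Li. 2023. On the linearly extended negative quadrant dependent random variables and its inequalities. \textit{Communications in Statistics--Theory and Methods} 52 (24):8696--711.
\item[]Matu\l a, P. 1992. A note on the almost sure convergence of sums of negatively dependent random variables. \textit{Statistics \& Probability Letters} 15:209--13.
\item[]Newman, C. M. 1984. Asymptotic independence and limit theorems for positively and negatively dependent random variables. In \textit{Inequalities in Statistics and Probability}, IMS Lecture Notes--Monograph Series 5:127--40.
\item[]Plackett, R. L. 1954. A reduction formula for normal multivariate integrals. \textit{Biometrika} 41:351--60.
\item[]Rudelson, M., and R. Vershynin. 2015. Small ball probabilities for linear images of high-dimensional distributions. \textit{International Mathematics Research Notices} 2015 (19):9594--617.
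\item[]Shao, Q. M. 2000. A comparison theorem on moment inequalities between negatively associated and independent random variables. \textit{Journal of Theoretical Probability} 13:343--56.
\item[]Wang, J., and Q. Wu. 2012. Central limit theorem for stationary linear processes generated by linearly negative quadrant-dependent sequence. \textit{Journal of Inequalities and Applications} 2012:45.
\item[]Wu, Y., A. Rosalsky, and A. Volodin. 2013. Some mean convergence and complete convergence theorems for sequences of $m$-linearly negative quadrant dependent random variables. \textit{Applications of Mathematics} 58 (5):511--29.
\item[]Yang, S. C. 2003. Consistency of nearest neighbor estimator of density function for negative associated samples. \textit{Acta Mathematicae Applicatae Sinica} 26 (3):385--94.
\item[]Zhang, L. X. 2000. A functional central limit theorem for asymptotically negatively dependent random fields. \textit{Acta Mathematica Hungarica} 86:237--59.
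\end{description}

\appendix
\section*{Appendix A}
\setcounter{equation}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\renewcommand{\theequation}{A.\arabic{equation}}

We begin with five lemmas. Lemma \ref{known} collects known facts, Lemma \ref{constr} is the construction behind the lower bounds, and Lemmas \ref{cheb}--\ref{maxi} lead to Theorem \ref{comp}.

\begin{lemma}\label{known}
\begin{enumerate}[label=(\alph*)]
\item (Joag-Dev and Proschan 1983) A Gaussian vector with nonpositive correlations is NA: bounded increasing functions of disjoint sets of its coordinates have nonpositive covariance.
\item (Borell 1975) Let $N$ be a standard normal vector and $D,D'$ Borel sets. If $D'$ contains every point within distance $s$ of a point of $D$, then $\Phi^{-1}(P(N\in D'))\ge\Phi^{-1}(P(N\in D))+s$.
\item (Rudelson and Vershynin 2015, from results of Rogozin and Ball) If the $Y_i$ are independent with densities bounded by $B$, then $\sum a_iY_i$ has a density bounded by $\sqrt2B(\sum a_i^2)^{-1/2}$.
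\item (Plackett 1954) For a standard bivariate normal pair, the derivative of $P(N_1>x,N_2>y)$ with respect to the correlation is the joint density at $(x,y)$.
\end{enumerate}
\end{lemma}

Fix a smooth function $\psi\ge0$, not identically zero, with support in $(0,1)$ and $\|\psi^{(i)}\|\le1/10$ for $0\le i\le3$. Let $n\ge2$ and $n^{-1/3}\le h\le1$. For a constant $c_0\in(0,1)$ put
\[
\eps=c_0(nh)^{-1/2}\le c_0h.
\]
Let $\omega=(j,\tau)$, where $j$ is uniform on $\{1,\dots,\lfloor1/h\rfloor\}$, and $\tau$ is independent of $j$ with $P(\tau=0)=1/2$ and $P(\tau=1)=P(\tau=-1)=1/4$. Define
\[
I_j=[(j-1)h,jh),\qquad G_\omega(x)=\Phi(x)+\tau\eps\,\psi(x/h-j+1),\qquad T=T_\omega=G_\omega^{-1}\circ\Phi.
\]
Since $0.24\le\varphi\le0.4$ on $[0,1]$, the function $G_\omega$ is a strictly increasing d.f., and
\begin{equation}\label{T}
1/3\le T'\le3,\qquad |T(z)-z|\le\eps\one_{I_j}(z).
\end{equation}
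Finally, let $Z\sim N_n(0,\Sigma)$ be independent of $\omega$, with unit variances and all correlations equal to $-\rho$, where $\rho=1/(2n)$. The eigenvalues of $\Sigma$ are $1+\rho$ and the simple eigenvalue $1/2+\rho$. We write $P_\omega$ and $E_\omega$ for conditioning on $\omega$.

\begin{lemma}\label{constr}
If $c_0$ is a small enough absolute constant, then $X_i=T_\omega(Z_i)$, $1\le i\le n$, is an exchangeable LNQD vector with standard normal marginals. Given $\omega$, it is NA with marginal d.f.\ $G_\omega$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{constr}]
Everything except the LNQD property follows from Lemma \ref{known}(a) and $EG_\omega=\Phi$. The constants $C,c$ in this proof are absolute and do not depend on $c_0$.

Let $a,b\in[0,\infty)^n$ be nonzero with disjoint supports, scaled so that $a^\top\Sigma a=b^\top\Sigma b=1$. Then $\sum a_i^2$ and $\sum b_i^2$ lie in $[4/5,2]$. Put $\alpha=\sum a_i$ and $\beta=\sum b_i$, so that $4/5\le\alpha,\beta\le\sqrt{2n}$ and $\alpha\beta\le n$. The variables $U_0=\sum a_iZ_i$ and $V_0=\sum b_iZ_i$ are standard normal with correlation $-r$, where $r=\rho\alpha\beta\le1/2$. With $U=\sum a_iX_i$ and $V=\sum b_iX_i$, we must prove that
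\begin{equation}\label{goal}
P(U>x,V>y)\le P(U>x)P(V>y)\qquad\text{for all }x,y.
\end{equation}
The inequalities for lower quadrants and for negative coefficients are equivalent to this one.

\emph{Step 1: far tails.} Put $\kappa=r/15$ and $\theta=\kappa/\sqrt{1+\kappa^2}\in[r/16,1/30]$. We first prove \eqref{goal} when
\begin{equation}\label{far}
\theta(|x|-\eps\alpha)\ge3\eps\beta+\theta^2|y|.
\end{equation}
We use only $1/3\le T'\le3$ and $|T(z)-z|\le\eps$. These also hold for $-T(-z)$, so by reflection we may take $x>0$.

Fix $\omega$ and let $H(v)=P_\omega(U>x\mid V_0=v)\in(0,1)$. Given $V_0=v$, the coordinates of $Z$ in the support of $a$ can be written as $(RN)_i-\rho\beta v$. Here $N$ is a standard normal vector, and the matrix $R$ does not depend on $v$ and has operator norm at most $\sqrt{5/4}$. Moving $N$ by a distance $d$ changes $U$ by at most $3\sqrt2\sqrt{5/4}\,d\le5d$. Lowering $v$ by $s>0$ raises $U$ by at least $rs/3=5\kappa s$. By Lemma \ref{known}(b), the function $\Phi^{-1}(H(v))+\kappa v$ is therefore nonincreasing.

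Define $x'$ by $\bar\Phi(x')=P_\omega(U>x)$. Then $x'\ge x-\eps\alpha$. Let $(N_1,N_2)$ be a standard normal pair with correlation $-\theta$, and put $H_1(v)=P(N_1>x'\mid N_2=v)$. The function $\Phi^{-1}(H_1(v))+\kappa v$ is constant. Hence $H-H_1$ changes sign at most once, from positive to negative. Since $\int(H-H_1)\varphi=0$, we get $\int_u^\infty H\varphi\le\int_u^\infty H_1\varphi$ for every $u$. As $|V-V_0|\le\eps\beta$, it follows that
\[
P_\omega(U>x,V>y)\le P(N_1>x',N_2>y-\eps\beta)
\le\bar\Phi(x')\,\bar\Phi\Big(\frac{y-\eps\beta+\theta x'}{\sqrt{1-\theta^2}}\Big).
\]
By \eqref{far}, the numerator is at least $y+2\eps\beta+\theta^2|y|\ge\sqrt{1-\theta^2}\,(y+\eps\beta)$. So the last factor is at most $\bar\Phi(y+\eps\beta)\le P(V>y)$. Averaging over $\omega$ gives \eqref{goal}.

We may now assume that \eqref{far} fails, and so does its version with $(x,\alpha)$ and $(y,\beta)$ exchanged. Substituting one of the two resulting inequalities into the other gives $(1-\theta^2)|x|\le4\eps\alpha+4\eps\beta/\theta$. Since $\alpha^2\le2n$ and $\alpha\beta/\theta\le32n$, we obtain $\alpha|x|\le Cn\eps$. Put $L=\alpha(1+|x|)$ and $L'=\beta(1+|y|)$. Using $n\eps^2h=c_0^2$, we have for small $c_0$
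\begin{equation}\label{near}
\rho\alpha|x|\le1,\qquad L\eps h\le Cc_0,
\end{equation}
and the same holds for $\beta$, $y$ and $L'$.

\emph{Step 2: the effect of $\omega$ on one linear form.} We claim that
\begin{equation}\label{effect}
\Big(E\big[P_\omega(U>x)-\bar\Phi(x)\big]^2\Big)^{1/2}\le Cc_0\,\bar\Phi(|x|)\min\{1,L/\sqrt n\}.
\end{equation}
Relabel so that $a_1=\max_ia_i$, and let $U_i=\sum_{l\le i}a_lT(Z_l)+\sum_{l>i}a_lZ_l$. Replacing one coordinate at a time and using \eqref{T},
\[
|P_\omega(U>x)-\bar\Phi(x)|\le\sum_{i=1}^n\Pi_i,\qquad
\Pi_i=P_\omega\big(Z_i\in I_j,\ |U_{i-1}-x|\le\eps a_i\big).
\]
Let $\gamma$ be the density of $Z$, let $\mu=x\Sigma a$, and let $\phi_l$ be the $N(\mu_l,1+\rho)$ density. The eigenvalues of $\Sigma$ show that $\gamma(z-\mu)\le2\prod_l\phi_l(z_l)$. Therefore
\begin{equation}\label{tilt}
\gamma(z)=\gamma(z-\mu)e^{-x^2/2-x(a^\top z-x)}\le C\varphi(x)\,e^{|x|\,|a^\top z-x|}\prod_l\phi_l(z_l).
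\end{equation}
Moreover $\mu_l=(1+\rho)xa_l-\rho\alpha x$, so $|\mu_l|\ge|x|a_l-1$ by \eqref{near}. Consequently
\begin{equation}\label{damp}
\phi_l(z)\le Ce^{-2|x|a_l},\qquad0\le z\le1.
\end{equation}

Let $i\ge2$. On the event defining $\Pi_i$ we have $|a^\top z-x|\le\eps\sum_la_l\one_{I_j}(z_l)$. On this event \eqref{tilt} gives $\gamma(z)\le C\varphi(x)\prod_lg_l(z_l)$, where $g_l=\phi_l\exp(\eps|x|a_l\one_{I_j})$. By \eqref{damp},
\[
g_l\le C,\qquad1\le\int g_l\le1+C\eps h|x|a_l,
\]
and so $\prod_l\int g_l\le C$ by \eqref{near}. At the cost of a factor $C\varphi(x)$, we may thus compute $\Pi_i$ as if the $Z_l$ were independent with densities $g_l/\int g_l$. Under that law all $Z_l$ and $T(Z_l)$ have densities bounded by $C$, and $\{Z_i\in I_j\}$ has probability at most $Ch$. The variable $U_{i-1}-a_iZ_i$ is independent of $Z_i$. Since $\sum_{l\ne i}a_l^2\ge2/5$, its density is bounded by $C$, by Lemma \ref{known}(c). Hence
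\begin{equation}\label{Pi}
\Pi_i\le C\varphi(x)\,\eps h\,a_i,\qquad i\ge2.
\end{equation}

The term $\Pi_1$ depends only on $j$, and its sum over $j$ is at most $P(0\le Z_1\le1,\ |U_0-x|\le\eps a_1)$. On this event, \eqref{tilt} and \eqref{damp} give
\[
\gamma(z)\le C\varphi(x)e^{-|x|a_1}\one_{[0,1]}(z_1)\prod_{l\ge2}\phi_l(z_l).
\]
By Lemma \ref{known}(c), the sum over $j$ is at most $C\varphi(x)e^{-|x|a_1}\eps a_1\le C\eps\varphi(x)/(1+|x|)$. As $j$ is uniform on at least $1/(2h)$ values,
\[
(E\Pi_1^2)^{1/2}\le C\eps\sqrt h\,\varphi(x)/(1+|x|).
\]
Combine this with \eqref{Pi} and $\varphi(x)\le C(1+|x|)\bar\Phi(|x|)$. The left side of \eqref{effect} is then at most $C\bar\Phi(|x|)(\eps\sqrt h+L\eps h)$. Now \eqref{effect} follows from $\eps h\le\eps\sqrt h=c_0/\sqrt n$, $L\ge4/5$ and \eqref{near}.

\emph{Step 3: the Gaussian negative dependence prevails.} Let
\[
\Delta(x,y)=\bar\Phi(x)\bar\Phi(y)-P(U_0>x,V_0>y).
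\]
Given $\omega$, the covariance of $\one\{U>x\}$ and $\one\{V>y\}$ is nonpositive, and it equals $-\Delta(x,y)$ when $\tau=0$. The conditional covariance formula, the Cauchy--Schwarz inequality and \eqref{effect}, applied to both $U$ and $V$, give
\begin{equation}\label{cov}
\Cov(\one\{U>x\},\one\{V>y\})\le-\tfrac12\Delta(x,y)+Cc_0^2\,\bar\Phi(|x|)\bar\Phi(|y|)\min\{1,LL'/n\}.
\end{equation}
A standard bivariate normal density with negative correlation is at least as large at $(x,y)$ as at $(|x|,|y|)$. So $\Delta(x,y)\ge\Delta(|x|,|y|)$ by Lemma \ref{known}(d). Since $\varphi(s)/\bar\Phi(s)\ge(1+s)/3$ for $s\ge0$, we have for $u\ge0$
\[
P(V_0>|y|\mid U_0=u)\le\bar\Phi(|y|+ru)\le\bar\Phi(|y|)e^{-ru(1+|y|)/3}.
\]
Write $\Delta(|x|,|y|)$ as an integral over $U_0=u>|x|$ and keep only $u\ge\max\{|x|,1\}$. This range has probability at least $\bar\Phi(|x|)/4$, and on it $ru(1+|y|)\ge LL'/(4n)$. Thus
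\[
\Delta(x,y)\ge c\,\bar\Phi(|x|)\bar\Phi(|y|)\min\{1,LL'/n\}.
\]
For small $c_0$ the right side of \eqref{cov} is negative, which proves \eqref{goal}.
\end{proof}

In the next three lemmas $M<2$ is fixed, and constants depend only on $M$. For variables $\xi_1,\dots,\xi_n$ write $S_A=\sum_{i\in A}\xi_i$. We say that they have property (Q) if $(S_A,S_B)$ is ENQD with constant $M$ for all disjoint $A,B$. By taking limits, the ENQD inequalities hold for both open and closed half-lines. Hence (Q) is preserved by adding constants and by multiplying all variables by one real number. Integrating over level sets gives
\begin{equation}\label{prod}
E[g_1(S_A)g_2(S_B)]\le M\,Eg_1(S_A)\,Eg_2(S_B)
\end{equation}
for disjoint $A,B$ and nonnegative nondecreasing $g_1,g_2$. We write $[x]_b=\max\{-b,\min\{x,b\}\}$. Property (Q) will never be applied to truncated variables.

The use of random signs in the next proof goes back to work on interlaced mixing by Bradley (1992); see also Zhang (2000).

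\begin{lemma}\label{cheb}
Assume (Q). Suppose that the variables $\eta_i=[\xi_i]_b$ have mean zero, and put $v(A)=\sum_{i\in A}E\eta_i^2$. Then $P(|S_A|>s)\le Cv(A)/s^2$ for all $A$ and $0<s\le b$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{cheb}]
We may take $b=1$.

\emph{Step 1: concentration about a median.} Let $(U,V)$ be ENQD with constant $M$, and let $\mu$ be a median of $V$. Then
\[
P(U-V>s)\ge P(U>\mu+s)-P(U>\mu+s,V>\mu)\ge(1-M/2)P(U>\mu+s),
\]
and likewise for the lower tail. This is the only place where $M<2$ is essential. Since $U+V-2\mu=2(U-\mu)-(U-V)$, we get
\begin{equation}\label{sym}
P(|U+V-2\mu|>3s)\le\frac{4-M}{2-M}\,P(|U-V|>s).
\end{equation}
For independent random signs $e_i$, independent of the $\xi_i$, and for $s\le1$,
\[
P\Big(\Big|\sum_{i\in A}e_i\xi_i\Big|>s\Big)\le\sum_{i\in A}\Big(P(|\xi_i|>1)+s^{-2}E[\xi_i^2;|\xi_i|\le1]\Big)\le\frac{v(A)}{s^2}.
\]
The same bound then holds for some fixed choice of signs. Apply \eqref{sym} to the sums over its two sign classes. Then $S_A$ lies in a fixed interval of length $6s$, except with probability $Cv(A)/s^2$. If this bound is below $1/2$, the interval contains every median of $S_A$. Choosing a median $\med(A)$ of each $S_A$, we conclude that
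\begin{equation}\label{medconc}
P(|S_A-\med(A)|>s)\le Cv(A)/s^2,\qquad0<s\le1.
\end{equation}

\emph{Step 2: locating the median.} Fix $A_0$ with $v=v(A_0)\le1$. Choose $A\subset A_0$ to maximize $\Gamma=|\med(A)|$, and put
\[
R=\Gamma+2,\qquad Y=\sum_{i\in A}\eta_i,\qquad Q=\sum_{i\in A}\eta_i^2.
\]
For $u\ge2$, place each $i\in A$ independently in $B$ with probability $1/u$, in $B'$ with probability $1/u$, and otherwise in neither.

Condition on the $\xi_i$ and suppose that $Q\le u/8$. The probability that $B\cup B'$ contains an index with $|\xi_i|>1$ is at most $2Q/u\le1/4$. By Chebyshev's inequality, $|\sum_{i\in B}\eta_i-Y/u|>1$ has probability at most $Q/u\le1/8$, and the same holds for $B'$. So with probability at least $1/2$, both $S_B$ and $S_{B'}$ are within $1$ of $Y/u$. If also $|Y|>Ru$, they are then both above $\Gamma+1$ or both below $-\Gamma-1$.

For fixed $B,B'$, this last event has probability at most $Cv(B)v(B')$, by (Q), \eqref{medconc} and the maximality of $\Gamma$. The mean of $v(B)v(B')$ is at most $v^2/u^2$. Therefore
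\[
P(|Y|>Ru)\le P(8Q>u)+Cv^2/u^2,\qquad u\ge2.
\]
Since $EQ\le v$, integration gives $E(|Y|-2R)^+\le CRv$.

Because $P(Y\ne S_A)\le v$, the bound \eqref{medconc} yields $P(|Y-\med(A)|>s)\le Cv/s^2$ for $s\le1$. Now use $EY=0$ and split the tail integral at $1$ and $3R$:
\begin{align*}
\Gamma\le E|Y-\med(A)|&\le\int_0^1\min\{1,Cv/s^2\}\,ds+CRv+E(|Y|-2R)^+\\
&\le C\sqrt v+Cv(\Gamma+2).
\end{align*}
If $v$ is below a small constant, this gives $|\med(A_0)|\le\Gamma\le C\sqrt v$. The lemma for $A_0$ then follows from \eqref{medconc} when $s\ge2\Gamma$. In all remaining cases $v(A_0)/s^2$ is bounded below, and the lemma is trivial.
\end{proof}

\begin{lemma}\label{expo}
Assume (Q), let $p\ge1$, and suppose that the variables $\eta_i=[\xi_i]_p$ have mean zero. Put $w_i=\log E\cosh\eta_i$ and $w(A)=\sum_{i\in A}w_i$. Then, for all $A$,
\[
P\big(S_A>p+C(1+w(A))\big)\le Cw(A)\,e^{Cw(A)-p}.
\]
\end{lemma}

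\begin{proof}[Proof of Lemma \ref{expo}]
If $w_i=0$ then $\xi_i=0$ a.s., and we discard such indices. Let $g(x)=\exp(\min\{x^+,p\})$. This function is nondecreasing, $g\ge1$, and $g(x+y)\le g(x)g(y)$. If $w_i\le1$, then
\begin{equation}\label{vw}
E\eta_i^2\le2(e^{w_i}-1)\le4w_i.
\end{equation}

\emph{Step 1: sets of small weight.} Put $w^\circ(A)=0$ if $A$ is a singleton and $w^\circ(A)=w(A)$ otherwise. Define
\[
t_A=1+25\,w^\circ(A)^{1/8},\qquad\chi(A)=Eg(S_A-t_A)-1.
\]
We show by induction on $|A|$ that, for suitable constants $D$ and $w_*$,
\begin{equation}\label{ind}
\chi(A)\le w(A)\big(8+D\sqrt{w^\circ(A)}\big)\qquad\text{whenever }w(A)\le w_*.
\end{equation}
We require $D\sqrt{w_*}\le1$ and $25w_*^{1/8}\le1$. Then $t_A\le2$, and \eqref{ind} implies $\chi(A)\le9w(A)$.

For a singleton, the inequality $e^x-1\le4(\cosh x-1)$ for $x\ge1$ gives $\chi(\{i\})\le4(e^{w_i}-1)\le8w_i$.

Let $|A|\ge2$ and $w=w(A)$. Split $A$ into nonempty sets $B,B'$ with $w^\circ(B),w^\circ(B')\le2w/3$. To do so, split off an element of weight at least $w/3$ if there is one, and otherwise collect elements until their weight first reaches $w/3$. With $s=w^{1/8}$ we have $\max\{t_B,t_{B'}\}+s\le t_A$. Distinguishing whether one of $S_B,S_{B'}$ is at most $s$, we obtain
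\begin{align*}
g(S_A-t_A)-1\le{}&[g(S_B-t_B)-1]+[g(S_{B'}-t_{B'})-1]\\
&+g(S_B)\one\{S_B>s\}\,g(S_{B'})\one\{S_{B'}>s\}.
\end{align*}
By the induction hypothesis, Lemma \ref{cheb} and \eqref{vw},
\[
E[g(S_B);S_B>s]\le e^2\big(\chi(B)+P(S_B>s)\big)\le Cw^{3/4},
\]
and likewise for $B'$. So \eqref{prod} gives
\[
\chi(A)\le w\big(8+D\sqrt{2w/3}\big)+C_1w^{3/2},
\]
where $C_1$ depends on neither $D$ nor $w_*$. The choice $D=6C_1$ proves \eqref{ind}. In particular $Eg(S_A-2)-1\le9w(A)$, and Markov's inequality gives $P(S_A>p+2)\le18w(A)e^{-p}$.

\emph{Step 2: sets with $w(A)>w_*$.} Start from singletons and merge two parts as long as their union has weight at most $w_*$. At the end at most one part has weight at most $w_*/2$, so the number $l$ of parts is at most $3w(A)/w_*$. Each part $B$ satisfies $Eg(S_B-2)\le2e^{w(B)}$. This follows from Step 1 if $w(B)\le w_*$, and from $g(\xi_i)\le2\cosh\eta_i$ if $B=\{i\}$. Applying \eqref{prod} $l-1$ times gives $Eg(S_A-2l)\le4^le^{w(A)}$. Hence $P(S_A>p+2l)\le e^{Cw(A)-p}$, which suffices because $w(A)>w_*$.
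\end{proof}

The next proof controls a maximum through pairs of adjacent increments, in the spirit of Billingsley (1968, Section 12). Here only pairs of the same sign can be used.

\begin{lemma}\label{maxi}
There are constants $\alpha_0\in(0,1)$, $p_0$ and $C$ with the following property. In the setting of Lemma \ref{expo}, if $p\ge p_0$ and $\sum_iw_i\le\alpha_0p$, then
\[
P\Big(\max_{l\le n}\Big|\sum_{i\le l}\xi_i\Big|>\max_{i\le n}|\xi_i|+Cp\Big)\le e^{-p}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{maxi}]
Again we may assume that all $w_i>0$. Put
\[
(s_j,q_j)=(C_2p,\ e^{-0.9p})\quad\text{for }0\le j<20,\qquad(s_j,q_j)=(4^{-j}p,\ 16^j)\quad\text{for }j\ge20.
\]
If $C_2$ is large and $\alpha_0$ is small, then
\begin{equation}\label{level}
P(S_A>s_j)\le Cq_jw(A)\qquad\text{for all }A\text{ and }j.
\end{equation}
For $j<20$ this is Lemma \ref{expo}. For $j\ge20$ it is Lemma \ref{cheb}, because \eqref{vw} and $|\eta_i|\le p$ give $E\eta_i^2\le4p^2w_i$.

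Let $N=\lceil e^{p/10}\rceil$. We build a finite tree of integer intervals, with root $\{1,\dots,n\}$ at depth $0$ and singletons as leaves. To find the children of an interval $I$ with $|I|\ge2$, start from its singletons and merge adjacent parts as long as their union has weight at most $w(I)/N$. Any two adjacent children then have total weight above $w(I)/N$, so there are at most $2N$ children. The internal nodes of depth $j$ are disjoint and have weight at most $pN^{-j}$. Their squared weights therefore sum to at most $p^2N^{-j}$.

Call an internal node $I$ of depth $j$ \emph{bad} if one of the following occurs:
\begin{enumerate}[label=(\alph*)]
\item two disjoint adjacent intervals, each a union of children of $I$, both have sum above $s_j$;
\item $\xi_i>s_j$ for two different indices $i\in I$.
\end{enumerate}
There are at most $8N^3$ pairs in (a). By (Q) and \eqref{level}, the node $I$ is bad with probability at most $CN^3q_j^2w(I)^2$. For large $p_0$ we have $N\ge512$, and the probability that some node is bad is at most
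\[
Cp^2N^3\sum_{j\ge0}q_j^2N^{-j}\le Cp^2N^3\big(e^{-1.8p}+N^{-20}\big)\le Cp^2e^{-1.5p}\le e^{-p}/2.
\]

Suppose that no node is bad. For a node $I$ put $\xi^+(I)=\max_{i\in I}\xi_i^+$ and $D(I)=\max_JS_J-\xi^+(I)$, where $J$ runs over the subintervals of $I$, including the empty one. Then $D\ge0$, and $D=0$ on leaves.

Let $I$ be internal of depth $j$. A subinterval $J$ of $I$ consists of a run of complete children and pieces of at most two other children. From the run, remove the first child at which the accumulated sum exceeds $s_j$, if there is one. The part before it has sum at most $s_j$. So does the part after it, since (a) does not occur. Hence $S_J$ is at most $2s_j$ plus the sum of $D(I')+\xi^+(I')$ over at most three different children $I'$. Since (b) does not occur, at most one child has $\xi^+(I')>s_j$. Therefore
\[
D(I)\le4s_j+3\max_{I'\text{ child of }I}D(I').
\]
Iterating gives $D(\{1,\dots,n\})\le4\sum_j3^js_j\le Cp$. The same argument applied to the $-\xi_i$ completes the proof.
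\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Let $W_n=n(F_n-F)$ and $W_0=0$, and let $|\cdot|_2$ be the norm of $L^2(dx+dF)$. The indicators $\one\{X_i\le x\}$ have nonpositive covariances at lags $m$ and above. So for $n>l$,
\[
E(W_n(x)-W_l(x))^2\le2m(n-l)F(x)(1-F(x)).
\]
Since $\int F(1-F)\,dx\le E|X_1|$, it follows that
\begin{equation}\label{L2}
E|W_n-W_l|_2^2\le2m(1+E|X_1|)(n-l).
\end{equation}
Every interval $(0,n]$ with $n\le2^j$ is a union of dyadic intervals, at most one of each length. With \eqref{L2} this gives $E\max_{n\le2^j}|W_n|_2^2\le C(j+1)^22^j$. By Markov's inequality and the Borel--Cantelli lemma,
\begin{equation}\label{L2as}
|F_n-F|_2=O(n^{-1/2}\log^2n),\quad\text{a.s.}
\end{equation}

If $F_n(x)-F(x)=d>0$, then $F_n(y)-F(y)\ge d-(F(y)-F(x))$ for $y\ge x$, and so $\int(F_n-F)^2dF\ge d^3/3$. Negative deviations are treated symmetrically. Thus
\[
\|F_n-F\|^3\le3|F_n-F|_2^2.
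\]
Next, with $h=h_n$, Fubini's theorem gives
\begin{equation}\label{conv}
\widehat F_n(x)=\int F_n(x-hu)k(u)\,du,\qquad h\hat f_n(x)=\int F_n(x-hu)k'(u)\,du.
\end{equation}
Both $k$ and $k'$ belong to $L^2$, so by the Cauchy--Schwarz inequality
\[
\|\widehat F_n-E\widehat F_n\|+h\|\hat f_n-E\hat f_n\|\le Ch^{-1/2}|F_n-F|_2.
\]
By Taylor's formula, (H1) and (H3), both biases are $O(h^2)$ uniformly in $x$. The theorem now follows from \eqref{L2} and \eqref{L2as}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
(i) Take the vector of Lemma \ref{constr}, with $h=n^{-1/3}$ for $F_n$ and $h=h_n$ for the kernel estimators. By \eqref{conv}, each of $F_n$, $\widehat F_n$ and $h\hat f_n$ has the form
\[
\Lambda(x)=\int F_n(x-hu)\,\nu(du),
\]
where $\nu$ is respectively the unit mass at $0$, $k(u)\,du$ or $k'(u)\,du$. Its target $\Lambda_0$ is respectively $\Phi$, $\Phi$ or $h\varphi$.

The function $\psi*k$ is integrable with positive integral, so neither it nor its derivative vanishes identically. In each case there is therefore an $s$ with $c_1=|\int\psi(s-u)\,\nu(du)|>0$. Put $x_j=(j-1+s)h$. For fixed $j$, the values of $E_\omega\Lambda(x_j)$ for $\tau=1$ and $\tau=-1$ differ by $2c_1\eps$. So one of them differs from $\Lambda_0(x_j)$ by at least $c_1\eps$. Given $\omega$ the sample is NA, and $F_n(x)$ has variance at most $1/n$. Hence
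\[
E_\omega|\Lambda(x_j)-E_\omega\Lambda(x_j)|\le Cn^{-1/2}=o(\eps).
\]
It follows that, for large $n$,
\begin{equation}\label{dev}
P\big(\|\Lambda-\Lambda_0\|\ge c_1\eps/2\big)\ge1/5.
\end{equation}
This gives the lower bounds $cn^{-1/3}$, $c(nh_n)^{-1/2}$ and $c(nh_n^3)^{-1/2}$. The expected error is also at least the absolute bias at any point. By Taylor's formula, the bias has exact order $h_n^2$ at $x=1$ for $\widehat F_n$ and at $x=0$ for $\hat f_n$. This proves (i).

(ii) Let $n_0=0$, let $n_1$ be large, and put $n_{l+1}=n_l^2$ for $l\ge1$. Take independent vectors $X^{(l)}$ of length $n_l$ from Lemma \ref{constr}, with $h=n_l^{-1/3}$ for odd $l$ and $h=h_{n_l}$ for even $l$. Set $X_i=X_i^{(l)}$ for $n_{l-1}<i\le n_l$.

The sum of two independent NQD pairs is NQD. Indeed, condition on the second pair, use the NQD property of the first, and then use \eqref{prod} with $M=1$ for the second. Hence $\{X_n\}$ is LNQD. Its empirical d.f.\ at time $n_l$ differs from that of $X^{(l)}$ by at most $n_l^{-1/2}=o(\eps)$. The events in \eqref{dev} for the different $X^{(l)}$ are independent, and the second Borel--Cantelli lemma gives (ii).
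\end{proof}

\begin{proof}[Proof of Theorem \ref{comp}]
Write $X_i$ for $(a_iX_i-d_i)/t$, and likewise for $X_i^*$. Sort the indices by their residue modulo $m$ and by whether $a_i\ge0$. This gives at most $2m$ classes, each with property (Q). Suppose that $P(\max_{l\le n}|S_l^*|>1)\le\delta$ for some $\delta>0$. It suffices to prove that
\begin{equation}\label{suff}
P\Big(\max_{l\le n}|S_l|>Cm\Big)\le(2m+2)\delta
\end{equation}
when $\delta$ is below a small constant depending on $M$, since otherwise \eqref{dom} is trivial. Put
\[
p=\log(1/\delta),\qquad b=12/\alpha_0,\qquad\lambda=p/b.
\]

We first turn the independent tail bound into a bound on truncated exponential moments. This follows the approach of Hitczenko and Montgomery-Smith (2001), based on the argument of Hoffmann-J\o rgensen (1974). Let $\pi_i=P(|X_i|>2)$, $Y_i=[X_i^*]_2$, $\mu_i=EY_i$ and $Y^\sharp=\max_l|\sum_{i\le l}Y_i|$. If $\max_l|S_l^*|\le1$, then all $|X_i^*|\le2$. Hence $P(Y^\sharp>1)\le\delta$ and $\prod(1-\pi_i)\ge1-\delta$, so that $\sum\pi_i\le2\delta$.

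When the partial sums of the $Y_i$ first exceed $4j-3$ in modulus, their modulus is at most $4j-1$. To exceed $4j+1$ they need a later increment of modulus above $2$. For each fixed starting time, that event is independent of the past and implies $Y^\sharp>1$. By induction, $P(Y^\sharp>4j-3)\le\delta^j$ for $j\ge1$. Since $4\lambda\le p/3$, for small $\delta$ we get
\[
EY^\sharp\le2,\qquad Ee^{\lambda Y^\sharp}\le e^\lambda\sum_{j\ge0}(\delta e^{4\lambda})^j\le2e^\lambda.
\]
The two numbers $Ee^{\pm\lambda(Y_i-\mu_i)}$ are at least $1$, so their average is at most their product. Therefore
\begin{equation}\label{cosh}
\prod_iE\cosh\lambda(Y_i-\mu_i)\le Ee^{\lambda\sum Y_i}\,Ee^{-\lambda\sum Y_i}\le4e^{2\lambda}.
\end{equation}

Next we choose the centering. Assume $4b\delta\le1$. For $|z|\le3$, the continuous function $z\mapsto E[X_i-z]_b$ differs from $\mu_i-z$ by at most $2b\pi_i$. It therefore has a zero $z_i$ with $|z_i-\mu_i|\le2b\pi_i$. Then $|z_i|\le3$, and $|\sum_{i\le l}z_i|\le EY^\sharp+4b\delta\le3$ for all $l$.

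Put $\xi_i=\lambda(X_i-z_i)$. Then $E[\xi_i]_p=0$. Splitting according to whether $|X_i|\le2$,
\[
E\cosh[\xi_i]_p\le e^{2p\pi_i}E\cosh\lambda(Y_i-\mu_i)+\pi_ie^p.
\]
The first term on the right is at least $1$. Taking logarithms and using \eqref{cosh}, we find for small $\delta$
\[
\sum_iw_i\le4p\delta+\log4+2\lambda+2\le\alpha_0p.
\]
So Lemma \ref{maxi} applies to each class. Outside an event of probability $(2m+2)\delta$, all $|X_i-z_i|$ are at most $5$, and within each class all partial sums of the $X_i-z_i$ have modulus at most $5+Cb$. Adding the classes and the centering constants proves \eqref{suff}.

For the last assertion let $X_i=\zeta+N_i$, where the $N_i$ are i.i.d.\ standard normal and $\zeta$ is an independent random sign. Two events determined by disjoint sets of indices are independent given $\zeta$. If $u_\pm$ and $v_\pm$ are their conditional probabilities, their intersection has probability
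\[
\frac{u_+v_++u_-v_-}2\le2\cdot\frac{u_++u_-}2\cdot\frac{v_++v_-}2.
\]
The sequence is thus LENQD with $M=2$. However, $S_n/n\to\zeta$ and $S_n^*/n\to0$ a.s.
\end{proof}

\begin{proof}[Proof of Theorem \ref{minimax}]
The constants in the proof of Theorem \ref{upper} are uniform over $\mathcal P_n$, which gives the upper bound. For the lower bound take $h=n^{-1/7}$ in Lemma \ref{constr}, so that $\eps=c_0h^3$. The law of the sample belongs to $\mathcal P_n$ and has marginal density $\varphi$. Each conditional law $P_\omega$ also belongs to $\mathcal P_n$ and has marginal density $G_\omega'$. For any estimator $\tilde f_n$, the triangle inequality gives
\[
\tfrac12c_0h^2\|\psi'\|=E\|G_\omega'-\varphi\|\le E\|\tilde f_n-\varphi\|+E\,E_\omega\|\tilde f_n-G_\omega'\|\le2\sup_{P\in\mathcal P_n}E_P\|\tilde f_n-f\|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{limit}]
(i) For independent variables these are the classical maximal inequalities of Rosenthal and Bernstein. Apply \eqref{dom}, and integrate it against $qt^{q-1}\,dt$ for the first bound.

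(ii) If $\sum X_i^*$ converges a.s., then $\sup_{l>n}|S_l^*-S_n^*|\to0$ in probability. By \eqref{dom} the same holds for $\sup_{l>n}|S_l-S_n|$, and this implies almost sure convergence.

(iii) Fix $L'>L$. Let $R_j$ be the maximal modulus of the partial sums of the $X_i$ within the block $\{i:2^j\le b_i<2^{j+1}\}$, and define $R_j^*$ likewise. Almost surely, $R_j^*\le4L'2^j$ for large $j$. The $R_j^*$ are independent, so $\sum_{j\ge0}P(R_j^*>4L'2^j)<\infty$. By \eqref{dom} and the Borel--Cantelli lemma, almost surely $R_j\le CL'2^j$ for large $j$. Sum over the blocks and let $L'\downarrow L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fclt}]
We use two results of Newman (1984). First, under the present assumptions, $\Var(S_n)/n\to\sigma^2\in[0,EX_1^2]$ and $S_n/\sqrt n$ converges in law to $N(0,\sigma^2)$. Second, LNQD variables $V_1,\dots,V_d$ with finite variances satisfy, for all real $u_j$,
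\[
\Big|Ee^{\mathrm i\sum u_jV_j}-\prod_jEe^{\mathrm iu_jV_j}\Big|\le\sum_{j<l}|u_ju_l\Cov(V_j,V_l)|.
\]
The increments of $n^{-1/2}S_{\lfloor nt\rfloor}$ over a fixed partition of $[0,1]$ are LNQD. Their covariances are nonpositive, and the sum of these covariances tends to zero because $\Var(S_n)/n\to\sigma^2$. Hence the finite-dimensional distributions converge to the stated limit.

By \eqref{dom} and Donsker's theorem for the i.i.d.\ sequence $\{X_n^*\}$, for every $\eta>0$,
\[
\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \delta^{-1}P\Big(\max_{l\le\delta n}|S_l|>\eta\sqrt n\Big)=0.
\]
For a stationary sequence this implies tightness (Billingsley 1968, Sections 8 and 15), and the proof is complete.
\end{proof}

\end{document}
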